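\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}

\title[The adaptive LASSO on large phylogenies]{Non-bifurcating phylogenies from logarithmically many sites via the multi-step adaptive LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Polytomies and sampled ancestors appear in a phylogeny as branches of length zero.
Zhang, Dinh and Matsen proved that the multi-step adaptive LASSO finds these branches on a fixed tree as the number $k$ of sites grows, and left open how fast the number $N$ of leaves may grow with $k$.
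We show that it may grow exponentially when branches are short.
If the nonzero lengths lie in $[f,g]$ with $f\ge Cg^2$, then $O(f^{-1}\log N)$ sites suffice, however large the polytomies are, and no method can improve this order.
We also determine how many reweighting steps are needed.
For polylogarithmic $k$ and weight exponent $\gamma$, the worst-case number is $(1+o(1))\log_\gamma\log N$ if $\gamma>1$ and $\Theta(\log N/\log\log N)$ if $\gamma=1$, while no number is enough if $\gamma<1$.
For arbitrary bounded branch lengths and every $\gamma>0$, we prove that $N$ may grow polynomially, and we sharpen the fixed-tree theorem.
\end{abstract}

\maketitle

\section{Introduction}

Viral outbreaks and maturing antibody lineages produce data sets with many sequences and few sites.
Their trees have short branches and often fail to bifurcate.
One genotype can give rise to many sampled lineages, forming a \emph{polytomy}, or can be sequenced together with its descendants, forming a \emph{sampled ancestor}.
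On a binary topology, finding these features means deciding which branches have length zero.

Zhang, Dinh and Matsen \cite{ZDM} proposed to make this decision by penalized maximum likelihood.
Their estimator starts from the LASSO and refits repeatedly, each time weighting a branch by its previous estimate raised to the power $-\gamma$.
Their main theorem states that, on a fixed tree, the zero branches are identified with probability tending to one as the number $k$ of sites grows.
They left open how fast the number $N$ of leaves can grow with $k$.
They also left open the case $\gamma=1$ with a common regularization parameter, although $\gamma=1$ is the value used in their main experiments.

In this paper we address both questions for the same estimator.
Our main result, Theorem~\ref{thm:main}, concerns trees whose nonzero lengths lie in $[f,g]$ with $f\ge Cg^2$.
On such trees $O(f^{-1}\log N)$ sites suffice to identify every zero branch, and the other branches are estimated with a uniform bound on their relative errors.
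The shape of the tree, the size of its polytomies and the upper limit of the search space are unrestricted.
Theorem~\ref{thm:lower} shows that this sequence length is optimal, and that the number of steps is optimal for polylogarithmic $k$.
In particular, repeated reweighting is essential: the one-step adaptive LASSO can fail with a small power of $N$ sites.
Theorem~\ref{thm:general} makes no assumption of short branches.
It allows polynomial growth of $N$, and on a fixed tree it gives a faster rate than \cite{ZDM} under weaker conditions, for every $\gamma>0$.

Two difficulties arise when $k$ is of order $\log N$.
First, there are far more parameters than observations and the objective is not convex, so the global minimizer must be located one part of the tree at a time.
Second, inside a large polytomy the score of a zero branch is heavy-tailed.
At some site, about $\log N$ adjacent leaves may acquire the same mutation by chance, and that one site then favours a false branch by a factor polynomial in $N$.
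The weight of the branch must grow until it exceeds this factor, and the time this takes determines the number of steps.

\section{Mathematical framework}

\subsection{Phylogenetic tree}

Let $\tau$ be a known unrooted binary tree with $N\ge3$ leaves and edge set $E$, so that $|E|=2N-3$.
Branch lengths range over $\cT=[0,g_0]^E$, where $g_0>0$ is arbitrary.
For $q\in\cT$ put $\cA(q)=\{e:q_e=0\}$.
The true vector is $q^*\in\cT$, and we write
\[
E_0=\cA(q^*),\qquad E_+=E\setminus E_0,\qquad f=\min_{e\in E_+}q_e^*,\qquad g=\max_{e\in E}q_e^*.
\]
Let $\Delta$ be the largest degree in the tree obtained by contracting $E_0$.
Inequalities, maxima and minima of vectors and matrices are taken entrywise.

\subsection{Phylogenetic likelihood}

Sites evolve independently on $r\ge2$ states, with rate matrix $Q$, stationary law $\eta$ and transition matrices $P(t)=\exp(tQ)$.

\begin{Assumption}\label{as:basic}
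The matrix $Q$ is irreducible and reversible, and any two leaves are at positive distance under $q^*$.
\end{Assumption}

This assumption is in force throughout.
A \emph{history} $x$ assigns a state to every node.
It \emph{changes} on an edge if its states at the two ends differ.
Orient $\tau$ away from a leaf $o$.
The weight of $x$ is
\[
w_q(x)=\eta(x_o)\prod_{e\in E}K_e(x;q),\qquad K_{(u,v)}(x;q)=P_{x_ux_v}(q_{uv}),
\]
and by reversibility any other root gives the same value.
The probability $P_q(\psi)$ of a leaf pattern $\psi$ is the total weight of the histories that extend it.
We observe independent patterns $\psi^1,\dots,\psi^k$ with law $P_{q^*}$ and set
\[
\Lambda(q)=\frac1k\sum_{s=1}^k\log P_q(\psi^s).
\]

\subsection{Regularized estimators for phylogenetic inference}

For \emph{slopes} $h\in[0,\infty]^E$ let
\[
Z_h(q)=-\Lambda(q)+\sum_{e\in E}h_eq_e,
\]
with $\infty\cdot0=0$.

\begin{Definition}[\cite{ZDM}, following \cite{Zou,BM}]
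Fix $\gamma>0$, $\lambda^{[0]}\ge0$, and $\lambda^{[m]}>0$ for $m\ge1$.
The \emph{phylogenetic LASSO} $q^{[0]}$ minimizes $Z_h$ over $\cT$ with $h_e=\lambda^{[0]}$.
The \emph{$m$-step adaptive LASSO} $q^{[m]}$ minimizes $Z_h$ over $\cT$ with
\[
h_e=\lambda^{[m]}\bigl(q_e^{[m-1]}\bigr)^{-\gamma}.
\]
It is \emph{topologically consistent} if $\PP(\cA(q^{[m]})=\cA(q^*))\to1$.
\end{Definition}

A coordinate that has been set to zero has infinite slope afterwards, so it stays zero.
Minimizers exist by compactness, and our results hold for every choice among them.
A minimizer $q$ of $Z_h$ satisfies
\begin{equation}\label{eq:kkt}
\partial_e\Lambda(q)\ge h_e\ \text{ if }q_e>0,\qquad \partial_e\Lambda(q)\le h_e\ \text{ if }q_e<g_0.
\end{equation}

\subsection{Related work}

Write $u_k\succ v_k$ when $u_k/v_k\to\infty$.
The main theorem of \cite{ZDM} fixes the tree and assumes
\begin{equation}\label{eq:zdm}
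\lambda^{[m]}\to0,\qquad \lambda^{[m]}\succ\bigl(k^{-2/\beta}\log k\bigr)^{\gamma/\beta},\qquad \lambda^{[m]}\succ\bigl(\lambda^{[m-1]}\bigr)^{\gamma/(\beta-1)}.
\end{equation}
Here $\beta\ge2$ is a {\L}ojasiewicz exponent, known to equal $2$ for group-based models \cite{DHSM}.
The conclusions are topological consistency for $m\ge1$ and an error of order $(k^{-2/\beta}\log k+(\lambda^{[m]})^{\beta/(\beta-1)})^{1/\beta}$.
Three other lines of work are close to ours.

\begin{itemize}
\item Topologies can be reconstructed from polynomially many sites \cite{ESSW}.
This remains true when very short edges are contracted \cite{GMS,DMRb}, and for likelihood penalized by the distance to a guide tree \cite{DHSM}.
Logarithmically many sites suffice for binary trees whose lengths are short and bounded below \cite{Mossel,DMRa,MHR}.
Roch and Sly \cite{RS} prove this for maximum likelihood over discretized positive lengths.
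These works estimate the topology, which we take as given.

\item Clancy, Lyu and Roch \cite{CLR} study branch lengths on a fixed topology under the symmetric two-state model.
They confine both the truth and the estimator to a box of small, comparable, positive lengths, and their sample size is exponential in the diameter of the tree.

\item Multi-stage $\ell_1$ methods for convex losses are analysed in \cite{Zhang,HZ,PSZ}.
\end{itemize}

We know of no earlier guarantee for the phylogenetic adaptive LASSO with growing $N$, and of no earlier lower bound on its number of steps.

Several of our tools are classical.
We use the contour argument of Peierls \cite{Peierls} and the exchange of two samples on a disagreement cluster, as in van den Berg \cite{vdB}.
Lemma~\ref{lem:inverse} uses the short quartets of \cite{ESSW}.
The two parts of Theorem~\ref{thm:general} follow the patterns of Zou \cite{Zou} and of Wong and Shen \cite{WS}.
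Theorem~\ref{thm:lower}(i) is the standard observation that an edge without substitutions is invisible; compare \cite{MS}.

\section{Theoretical properties of LASSO-type estimators on large trees}

All proofs are in the Appendix.

\subsection{Definitions and lemmas}

The first lemma holds for any branch lengths.
With Pinsker's inequality, it shows that one can always take $\beta=2$ in \eqref{eq:zdm}.

\begin{Lemma}\label{lem:inverse}
There is $C=C(Q,g_0)$ such that $\|q-q'\|_\infty\le N^C\|P_q-P_{q'}\|_1$ for all $q,q'\in\cT$.
\end{Lemma}

The other lemmas concern short branches.
They involve a small constant $a$ and a large constant $C_0$, both depending only on $Q$ and chosen in the Appendix.
Fix $0<\delta\le1/2$ and put
\[
L=\log(N/\delta),\qquad H=\min\bigl\{\log(Nk/\delta),\ \Delta\log(1/f)\bigr\}.
\]

\begin{Assumption}[Short branches]\label{as:short}
The off-diagonal entries of $Q$ are positive, and $\mu$ is a number with
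\[
C_0\bigl(g^2+L/k\bigr)\le\mu\le af.
\]
\end{Assumption}

Such a $\mu$ exists as soon as $f\ge Cg^2$ and $k\ge Cf^{-1}\log(N/\delta)$, with $C=2C_0/a$.
The condition on $Q$ holds for the Jukes--Cantor model and for all time-reversible models with positive rates.
The rest of this subsection uses Assumption~\ref{as:short}.
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $Q$ and may change from line to line.

\begin{Definition}
At a given site, let $X$ be the true history, and let $M_e$ be the indicator that $X$ changes on $e$.
Let $\nu_q$ be the conditional law of the history given the leaves, computed under $q$.
Put $p_e=\nu_q(x\text{ changes on }e)$.
A bar denotes an average over the $k$ sites.
Finally, let $\cB(t)=\{q:aq_e^*\le q_e\le t\text{ for all }e\}$.
\end{Definition}

The next lemma controls $\nu_q$ for all $q\in\cB(t)$ by a single random variable for each edge.
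This avoids a union bound over the parameter space.

\begin{Lemma}[Envelope]\label{lem:env}
Let $g\le t\le c$.
For each edge $e$ there is a function $W_e(t)$ of $X$, with $\EE[W_e(t)^{1/2}\mid M_e]\le Ct$, such that for every $q\in\cB(t)$:
\begin{itemize}
\item[(i)] if $M_e=0$, then $\nu_q(x\ne X\text{ at an end of }e)\le W_e(t)$ and $p_e\le q_eW_e(t)$;
\item[(ii)] if $M_e=1$, then $\nu_q(x\ne X\text{ at an end of }e)\le W_e(t)/q_e^*$.
\end{itemize}
\end{Lemma}

We use it to locate global minimizers, simultaneously for all admissible slopes.

\begin{Lemma}[Localization]\label{lem:loc}
With probability at least $1-\delta/2$, the following holds for every $h$ with $h_e\le1$ on $E_+$ and every minimizer $q$ of $Z_h$ over $\cT$.
For $e\in E_+$ we have $aq_e^*\le q_e\le q_e^*/a$.
For $e\in E_0$ with $q_e>0$ we have:
\begin{itemize}
\item[(i)] $\max(1,h_e)\,q_e\le\mu/3$;
\item[(ii)] $h_eq_e\le\mu/\sqrt H$ if $q_e\le\mu\exp(-2\sqrt H)$;
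\item[(iii)] $h_e\le\exp(CH)$.
\end{itemize}
\end{Lemma}

Once the zero branches have been found, the error is governed by the Hessian in logarithmic coordinates.
For $e\in E_+$ put $\theta_e=\log q_e$ and $G_e(q)=q_e\partial_e\Lambda(q)$.

\begin{Lemma}[Curvature]\label{lem:curv}
With probability at least $1-\delta/2$, for all $e\in E_+$ we have $|G_e(q^*)|\le C\sqrt{q_e^*L/k}$, and
\[
\frac{\partial G_e}{\partial\theta_e}+\sum_{e'\in E_+\setminus\{e\}}\Bigl|\frac{\partial G_e}{\partial\theta_{e'}}\Bigr|\le-cq_e^*\qquad\text{whenever }aq^*\le q\le q^*/a.
\]
\end{Lemma}

\subsection{Convergence and topological consistency}

We first give the result that needs only Assumption~\ref{as:basic}.

\begin{Theorem}\label{thm:general}
Let $\gamma>0$.
\begin{itemize}
\item[(i)] Fix $\tau$, $q^*$ and $M$, and suppose that $\lambda^{[m]}\to0$ as $k\to\infty$ for $0\le m\le M$.
Then for these $m$,
\[
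\|q^{[m]}-q^*\|_2=O_P(\epsilon_m),\qquad \epsilon_m=k^{-1/2}+\lambda^{[m]}.
\]
If $1\le m\le M$ and $\lambda^{[m]}\succ k^{-1/2}\epsilon_{m-1}^\gamma$, then $q^{[m]},\dots,q^{[M]}$ are topologically consistent.
\item[(ii)] There is $A=A(Q,g_0,\gamma)$ with the following property.
Let $f_1=\min(f,1)$ and $k\ge(N/(\delta f_1))^A$, and take $\lambda^{[0]}\le k^{-1/2}$ and $\lambda^{[1]}=k^{-\gamma/10}$.
Then $\cA(q^{[1]})=\cA(q^*)$ with probability at least $1-\delta$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Conditions \eqref{eq:zdm} imply $\lambda^{[m]}\succ\epsilon_{m-1}^\gamma$, so part (i) has weaker tuning conditions than the theorem of \cite{ZDM}, as well as a smaller error bound.
For a common parameter $\lambda$, its hypotheses reduce to $1\succ\lambda\succ k^{-(1+\gamma)/2}$.
This settles the case $\gamma=1$.
\end{Remark}

Our main result allows $N$ to be exponential in $k$.

\begin{Theorem}\label{thm:main}
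Let Assumption~\ref{as:short} hold and let $\gamma\ge1$.
Put
\[
m_*=\Bigl\lceil\min\Bigl\{\frac{CH}{\log H},\ \log_\gamma(CH)\Bigr\}\Bigr\rceil,
\]
where $C=C(Q)$ is large enough and the second term is omitted if $\gamma=1$.
Suppose that
\begin{equation}\label{eq:tuning}
\lambda^{[0]}\le1,\qquad \lambda^{[m]}\le(af)^\gamma\quad\text{for all }m\ge1,
\end{equation}
and that $\lambda^{[m]}\ge\mu^\gamma$ for $1\le m\le m_*$.
Then with probability at least $1-\delta$, for every $m\ge m_*$:
\begin{itemize}
\item[(i)] $\cA(q^{[m]})=\cA(q^*)$;
\item[(ii)] $\displaystyle\max_{e\in E_+}\Bigl|\frac{q_e^{[m]}}{q_e^*}-1\Bigr|\le C\Bigl(\sqrt{\frac{\log(N/\delta)}{kf}}+\frac{\lambda^{[m]}}{(af)^\gamma}\Bigr)$.
\end{itemize}
\end{Theorem}

\begin{Remark}
No constant depends on $\tau$ or $g_0$.
After step $m_*$ the regularization parameter may be arbitrarily small, so one more step makes the second term in (ii) negligible.
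If $\Delta$ and $1/f$ are bounded, then so is $m_*$.
\end{Remark}

\subsection{Lower bounds on sites and steps}

\begin{Theorem}\label{thm:lower}
Let $0<f\le g_0$ and $B\ge\max_\alpha|Q_{\alpha\alpha}|$.
\begin{itemize}
\item[(i)] For every $\tau$ and every procedure there is $q^*\in\{0,f\}^E$, positive on pendant edges, for which the procedure returns $\cA(q^*)$ with probability at most
\[
\exp\bigl(-\tfrac12(N-3)\exp(-Bfk)\bigr).
\]
\item[(ii)] Let $Q$ have positive off-diagonal entries, and fix $\gamma>0$ and a sufficiently small $f$.
There are trees $\tau$ with $N$ leaves and vectors $q^*\in\{0,f\}^E$ with the following property.
If $k\ge Cf^{-1}\log N$ and \eqref{eq:tuning} holds, then with probability tending to one as $N\to\infty$, we have $\cA(q^{[m]})\ne\cA(q^*)$ for every $m$ such that
\[
(1+\gamma+\dots+\gamma^m)\log k\le\frac{c\log N}{\log(1/f)}.
\]
\end{itemize}
\end{Theorem}

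\begin{Remark}
Part (i) shows that the order $f^{-1}\log N$ in Theorem~\ref{thm:main} is optimal.
Now fix a small $f$, take $\delta=1/N$, and let $Cf^{-1}\log N\le k\le(\log N)^{O(1)}$.
Within the range \eqref{eq:tuning}, which includes all sufficiently small regularization parameters, Theorems~\ref{thm:main} and~\ref{thm:lower} give the following worst-case numbers of steps.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
Exponent & Steps needed to find all zero branches\\
\midrule
$\gamma<1$ & no number suffices\\
$\gamma=1$ & $\Theta(\log N/\log\log N)$\\
$\gamma>1$ & $(1+o(1))\log_\gamma\log N$\\
\bottomrule
\end{tabular}
\end{center}
If $m$ is bounded or $\gamma<1$, failure persists until $k$ is a power of $N$.
By Theorem~\ref{thm:general}(ii), a larger power suffices.
\end{Remark}

\section{Conclusion}

On trees with short branches, the multi-step adaptive LASSO finds all polytomies and sampled ancestors from an optimal number of sites.
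When polytomies are large, this requires $\gamma\ge1$ and a number of steps that grows with $N$.
Any fixed $\gamma>1$ reduces that number from nearly logarithmic to doubly logarithmic.

Some questions remain.
The logarithmic bound assumes $f\ge Cg^2$ and positive rates; without these we have proved only a polynomial bound.
As in \cite{ZDM}, the topology is known and the results concern global minimizers, so they give no guarantee for a particular numerical solver.
We have not optimized the constants or studied how to choose the regularization parameters from the data.

\section{Appendix}

\subsection{Lemmas}

If $B\ge\max_\alpha|Q_{\alpha\alpha}|$, then $P(t+u)\ge\exp(-Bu)P(t)$.
Hence
\begin{equation}\label{eq:onesided}
P'(t)\ge-BP(t),\qquad P_{q'}\ge\exp(-B\|q'-q\|_1)P_q\quad\text{for }q'\ge q.
\end{equation}
For the rest of this subsection let Assumption~\ref{as:short} hold.
By Taylor expansion we can fix $B=B(Q)\ge2$ so large that, for $0<t\le1/B$ and $\alpha\ne\alpha'$,
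\begin{gather*}
P_{\alpha\alpha}(t)\ge\max(\tfrac12,1-Bt),\qquad P_{\alpha\alpha'}(t)\ge t/B,\\
t(\log P_{\alpha\alpha'})'(t)\in[1/B,B],\qquad -(\log P_{\alpha\alpha})'(t)\in[1/B,B].
\end{gather*}
Since $\partial_e\log P_q=\nu_q(\partial_e\log K_e)$, it follows that whenever $0<q_e\le1/B$ and $\Lambda(q)$ is finite,
\begin{equation}\label{eq:score}
\frac{\bar p_e}{Bq_e}-B\le\partial_e\Lambda(q)\le\frac{2B\bar p_e}{q_e}-\frac1B.
\end{equation}
Set
\[
a=\frac1{64B^3},\qquad t_0=g/a,\qquad t_1=g^{2/3}.
\]
We choose a sufficiently small $\varepsilon=\varepsilon(Q)>0$ and then a sufficiently large $C_0$.
The constants $C,c$ in the proofs of the lemmas do not depend on these two choices.
Assumption~\ref{as:short} and $f\le g$ give $g\le1/C_0$ and $H\ge\log C_0$.
Thus $g$ may be taken small and $H$ large; in particular $t_0\le t_1\le1/B$.

For a set $D$ of internal nodes, let $E(D)$ be the set of edges with an end in $D$.
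Let $\partial D$ be those with exactly one end in $D$, and put $E^\circ(D)=E(D)\setminus\partial D$.
If $D$ is connected, then $|\partial D|=|D|+2$ and $|E(D)|=2|D|+1$.
At most $C^n$ connected sets of size $n$ contain a given node.

\begin{Lemma}[Resetting]\label{lem:reset}
Let $x^D$ be obtained from $x$ by replacing its states on $D$ by prescribed ones.
For any set $\mathcal F$ of histories extending the observed pattern,
\[
\nu_q(\mathcal F)\le r^{|D|}\max_{x\in\mathcal F}\prod_{e\in E(D)}\frac{K_e(x;q)}{K_e(x^D;q)},
\]
provided that the denominators are positive.
The same holds for $\nu_q\otimes\nu_q$, with $r^{2|D|}$ and the product of the two ratios.
\end{Lemma}

\begin{proof}
The map $x\mapsto x^D$ is at most $r^{|D|}$-to-one, keeps the leaves fixed, and alters only the factors indexed by $E(D)$.
\end{proof}

Define $\xi_e(t)=t$ if $M_e=0$, and $\xi_e(t)=1/q_e^*$ if $M_e=1$.

\begin{Lemma}\label{lem:moment}
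For disjoint $I,I'\subset E$ and $0<s<1$,
\[
\EE\prod_{e\in I}\xi_e(t)^s\prod_{e\in I'}\xi_e(1)^s\le(t^s+Bg^{1-s})^{|I|}(1+Bg^{1-s})^{|I'|}.
\]
This remains true conditionally on the states at the ends of an edge outside $I\cup I'$.
\end{Lemma}

\begin{proof}
Reveal $X$ outwards from the root, or from the conditioning edge.
Given the past, $X$ changes on $e$ with probability at most $Bq_e^*$.
So the conditional mean of $\xi_e(t)^s$ is at most $t^s+Bg^{1-s}$.
\end{proof}

Lemma~\ref{lem:env} is proved in Section~\ref{sec:tech} from these two lemmas alone, and we use it now.
Put
\[
F_e(t,y)=\overline{\min(1,yW_e(t))},\qquad F_e'=\overline{M_e\min(1,W_e(t_0)/q_e^*)}\quad(e\in E_+).
\]
Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:pbar}
\bar p_e\le\bar M_e+F_e(t,q_e)\ \text{ on }\cB(t),\qquad \bar p_e\ge\bar M_e-F_e'\ \text{ on }\cB(t_0).
\end{equation}

\begin{Lemma}[Concentration]\label{lem:conc}
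With probability at least $1-\delta/4$, every edge $e$ satisfies:
\begin{itemize}
\item[(a)] $q_e^*/(2B)\le\bar M_e\le2Bq_e^*$;
\item[(b)] $F_e(t_1,y)\le\varepsilon\max(y,g)$ and $F_e(t_0,y)\le\varepsilon\max(y,\mu)$ for all $y>0$;
\item[(c)] $F_e(t_0,\mu\exp(-2\sqrt H))\le\varepsilon\mu/\sqrt H$;
\item[(d)] $F_e'\le\varepsilon q_e^*$ if $e\in E_+$;
\item[(e)] $W_e(t_0)\le(Nk/\delta)^2$ at every site.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (a) is trivial on $E_0$.
On $E_+$ it follows from Chernoff's bound, because $kq_e^*\ge C_0L$.

For any single-site variable $Y$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\PP\bigl(\bar Y>\log\EE\exp(Y)+u/k\bigr)\le\exp(-u).
\end{equation}
Take $u=\log(100N/\delta)\le CL$ and $Y=R\min(1,yW_e(t))$.
We have $\exp(Rz)\le1+\exp(R)z$ for $z\in[0,1]$, and $\min(1,z)\le\sqrt z$ for $z\ge0$.
So, except with probability $\exp(-u)$,
\[
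F_e(t,y)\le\bigl(C\exp(R)\,t\sqrt y+CL/k\bigr)/R.
\]
Apply this with $(t,y,R)$ equal to $(t_1,g,1)$, $(t_0,\mu,1)$ and $(t_0,\mu\exp(-2\sqrt H),\sqrt H)$.
The ratios $g^{7/6}/g$, $g\sqrt\mu/\mu$ and $L/(k\mu)$ all tend to zero as $C_0$ grows.
Moreover $F_e(t,y)$ is nondecreasing in $y$ and $F_e(t,y)/y$ is nonincreasing.
This proves (b) and (c).

The summands of $F'_e$ lie in $[0,1]$ and have mean at most $Bq_e^*\cdot Cg/\sqrt{q_e^*}$, so \eqref{eq:chernoff} gives (d).
By Markov's inequality for $W_e^{1/2}$, part (e) fails somewhere with probability at most $Cg\delta$.
A union bound over the fewer than $2N$ edges completes the proof.
\end{proof}

The next lemma is the reason that $g_0$ can be arbitrary.

\begin{Lemma}[Long edges]\label{lem:long}
With probability at least $1-\delta/2$, the conclusions of Lemma~\ref{lem:conc} and the following statement hold.
For every $q\ge aq^*$ with $\max_eq_e>t_1$, there is $q'\in\cB(t_1)$ such that
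\[
\min(q,g)\le q'\le q\qquad\text{and}\qquad\Lambda(q')>\Lambda(q).
\]
\end{Lemma}

\begin{proof}
Let $S=\{e:q_e>t_1\}$.
Among the sets of internal nodes that contain all internal ends of edges in $S$, choose one, $U=U(S)$, that minimizes $|\partial U|$.
Then $|U|\le|\partial U|\le6|S|$ and $|E(U)|\le18|S|$.
For a connected set $D$ of internal nodes disjoint from $U$, put $\partial^+D=\partial D\setminus E(U)$.
Since $|\partial(U\cup D)|\ge|\partial U|$, at least half of $\partial D$ lies in $\partial^+D$.
Therefore
\begin{equation}\label{eq:iso}
|\partial^+D|\ge\max\{2,(|D|+2)/2\}.
\end{equation}
Define $q'=\min(q,g)$ on $E(U)$ and $q'=q$ elsewhere.
Then $q'\in\cB(t_1)$.

\emph{Step 1.} We claim that for any fixed states outside $U$,
\begin{equation}\label{eq:gain}
\sum_{x_U}\prod_{e\in E(U)}K_e(x;q)\le\exp(-ct_1|S|).
\end{equation}
The sum factorizes over the components of $U$, so we may assume that $U$ is connected.
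Then $E(U)$ is a binary tree.
The sum is the probability of a given pattern at its leaves, conditionally on the state at the leaf nearest the root.

Let $\kappa=t_1/B$.
For $e\in S$, every entry of $P(q_e)=P(q_e-t_1)P(t_1)$ is at least $\kappa$.
So $P(q_e)=\kappa\mathbf 1\eta+(1-\kappa)R_e$, where $R_e$ is stochastic and $\eta R_e=\eta$.
In other words, each edge of $S$ is independently cut with probability $\kappa$, and the state below a cut is drawn afresh from $\eta$.

If there are $j$ cuts, there are $j+1$ pieces, and a piece containing no leaf meets at least three cuts.
Counting degrees in the tree of pieces shows that at least $j/2$ pieces, other than the one nearest the root, contain a leaf.
Given the cuts, these pieces are independent, and their leaves have marginal law $\eta$.
The probability is therefore at most
\[
\EE\,\eta_{\max}^{j/2}=\bigl(1-\kappa(1-\sqrt{\eta_{\max}})\bigr)^{|S|},
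\]
which proves \eqref{eq:gain}.

\emph{Step 2.} Fix a site.
For a history $x$ extending its pattern, let $\cD$ be the family of components of $\{v\notin U:x_v\ne X_v\}$ that are adjacent to $U$.
Let $T$ be the union of $U$ and these components, and let $x^T$ be $x$ reset to $X$ on $T$.
Since $x=X$ at all outer neighbours of $T$,
\[
w_q(x)=w_{q'}(x^T)\prod_{e\in E(T)}\frac{K_e(x;q)}{K_e(X;q')}.
\]
Let $D\in\cD$.
On $E^\circ(D)$ the ratio is at most $C\xi_e(1)$.
On $\partial^+D$ it is at most $C\xi_e(t_1)$, because $x$ changes on such an edge whenever $X$ does not.
For fixed $\cD$, sum over $x_U$ using \eqref{eq:gain}, then over the states on each $D$, and then over $x^T$.
This gives
\begin{equation}\label{eq:ratio}
\frac{P_q(\psi)}{P_{q'}(\psi)}\le\frac{\exp(-ct_1|S|)\,\Xi_S}{\prod_{e\in E(U)}K_e(X;q')},
\end{equation}
where
\[
\Xi_S=\sum_{\cD}\prod_{D\in\cD}\Bigl(C^{|D|}\prod_{e\in\partial^+D}\xi_e(t_1)\prod_{e\in E^\circ(D)}\xi_e(1)\Bigr).
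\]
The sum is over all families, including the empty one, of disjoint and mutually non-adjacent connected sets of internal nodes that avoid $U$ and are adjacent to it.
Note that $\Xi_S$ depends on $q$ only through $S$.

\emph{Step 3.} We have $t_1^{3/5}=g^{2/5}$.
By subadditivity of $z^{3/5}$, Lemma~\ref{lem:moment} and \eqref{eq:iso},
\[
\log\EE\,\Xi_S^{3/5}\le|\partial U|\sum_{n\ge1}C^n(Cg^{2/5})^{\max\{2,(n+2)/2\}}\le C|S|g^{4/5}.
\]
Apply \eqref{eq:chernoff} to $Y=\frac35\log\Xi_S$ with $u=|S|\log(100N/\delta)$.
There are at most $(2N)^j$ sets $S$ of size $j$.
So with probability at least $1-\delta/4$, every nonempty $S$ satisfies $\overline{\log\Xi_S}\le C|S|(g^{4/5}+L/k)$.

For $e\in E(U)$, Lemma~\ref{lem:conc}(a) bounds the average of $-\log K_e(X;q')$ by
\[
Bg+2Bq_e^*\log\frac{B}{aq_e^*}\le Cg^{4/5},
\]
where the second term is zero if $q_e^*=0$.
Since $L/k\le g$, averaging the logarithm of \eqref{eq:ratio} gives
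$\Lambda(q)-\Lambda(q')\le|S|(-cg^{2/3}+Cg^{4/5})<0$.
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Assumption~\ref{as:basic} implies that $P_{q^*}(\psi)>0$ for all $\psi$.
The empirical law $\hat P$ therefore satisfies $\|\hat P-P_{q^*}\|_1=O_P(k^{-1/2})$ and $\mathrm{KL}(\hat P\|P_{q^*})=O_P(1/k)$.

We argue by induction on $m$.
Write $q=q^{[m]}$ and $d=\|q-q^*\|_2$.
The slopes on $E_+$ are $O_P(\lambda^{[m]})$, by definition if $m=0$ and by consistency of $q^{[m-1]}$ otherwise.
So $Z_h(q)\le Z_h(q^*)$ gives
\[
\mathrm{KL}(\hat P\|P_q)\le O_P(1/k)+O_P(\lambda^{[m]})\,d.
\]
By Pinsker's inequality and Lemma~\ref{lem:inverse}, $d^2$ obeys a bound of the same form.
Hence $d=O_P(\epsilon_m)$.

Since $\sum_\psi\partial_eP_q(\psi)=0$, and $\partial_e\log P_q$ is bounded near $q^*$,
\[
\partial_e\Lambda(q)=\sum_\psi(\hat P-P_q)(\psi)\,\partial_e\log P_q(\psi)=O_P(\epsilon_m).
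\]
For $e\in E_0$ we have $1/h_e=O_P(\epsilon_{m-1}^\gamma/\lambda^{[m]})$.
The hypotheses imply $\epsilon_m\epsilon_{m-1}^\gamma/\lambda^{[m]}\to0$.
So \eqref{eq:kkt} forces $q_e=0$ with probability tending to one.
These zeros persist at later steps, and the edges of $E_+$ stay positive by consistency.

(ii) Here constants may depend on $Q$ and $g_0$.
Let $\mathcal H\subset\cT$ be a regular grid of mesh at most $1/(Nk)$ that contains the corners of $\cT$ and has $\log|\mathcal H|\le CN\log(Nk)$.
For $q'\in\mathcal H$,
\[
\EE\exp\bigl(\tfrac k2(\Lambda(q')-\Lambda(q^*))\bigr)=\Bigl(\sum_\psi\sqrt{P_{q'}P_{q^*}}\Bigr)^k\le\exp\bigl(-\tfrac k8\|P_{q'}-P_{q^*}\|_1^2\bigr).
\]
So with probability at least $1-\delta/2$, all $q'\in\mathcal H$ satisfy
\[
\tfrac14\|P_{q'}-P_{q^*}\|_1^2\le\Lambda(q^*)-\Lambda(q')+\tfrac2k\log(2|\mathcal H|/\delta).
\]
By \eqref{eq:onesided}, rounding a point up to the grid lowers $\Lambda$ by at most $2B/k$.
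With Lemma~\ref{lem:inverse}, every minimizer $q$ of $Z_h$ therefore satisfies
\[
\|q-q^*\|_\infty^2\le N^C\Bigl(\sum_{e\in E_+}h_eq_e^*+\frac{\log(k/\delta)}k\Bigr).
\]
For large $A$ this gives $\|q^{[0]}-q^*\|_\infty\le k^{-1/5}\le f/2$.
The next slopes are then at most $k^{-\gamma/10}(2/f)^\gamma$ on $E_+$, and at least $k^{\gamma/10}$ on $E_0$.
A second application gives $\|q^{[1]}-q^*\|_\infty\le f_1/(2N)$.

Consider any $q\in\cT$ this close to $q^*$.
For all states $\alpha,\alpha'$, the function $t(\log P_{\alpha\alpha'})'(t)$ is bounded on $(0,g_0]$, because $P_{\alpha\alpha'}$ is analytic and is positive for $t>0$.
Together with \eqref{eq:onesided}, this shows that each edge factor under $q$ is at least $\exp(-C/N)$ times the factor under $q^*$.
Thus $P_q\ge cP_{q^*}$.

Let $q^{(e)}$ equal $1$ on $e$ and $q^*+1/(2N)$ elsewhere.
From $P'(t)\le CP(1)$ and \eqref{eq:onesided} we get $\partial_eP_q\le CP_{q^{(e)}}$.
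Hence
\[
\partial_e\Lambda(q)\le C\,\overline{P_{q^{(e)}}/P_{q^*}}.
\]
The average on the right has mean one and does not depend on $q$.
With probability at least $1-\delta/2$ it is at most $4N/\delta$ for every $e$.
For large $A$ we have $k^{\gamma/10}>4CN/\delta$, so \eqref{eq:kkt} gives $q^{[1]}_e=0$ on $E_0$.
The error bound shows that $q_e^{[1]}>0$ on $E_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:loc} and~\ref{lem:curv}.
By \eqref{eq:tuning} and induction, at every step the slopes on $E_+$ are at most $1$ and $aq_e^*\le q_e^{[m]}\le q_e^*/a$ on $E_+$.

(i) Suppose that $e\in E_0$ and $q_e^{[m]}>0$ for some $1\le m\le m_*$.
For $j\le m$ put $z_j=\log(\mu/q_e^{[j]})$.
The slope of $e$ at step $j\ge1$ is at least $\exp(\gamma z_{j-1})$.
Lemma~\ref{lem:loc}(i) gives $z_0\ge1$ and $z_j\ge\gamma z_{j-1}+1$, so $z_j\ge\max(j+1,\gamma^j)$.
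Lemma~\ref{lem:loc}(ii) then gives $z_j\ge z_{j-1}+\frac12\log H$ for $j\ge2\sqrt H$.
Lemma~\ref{lem:loc}(iii) gives $\gamma z_{m-1}\le C'H$, where $C'$ is the constant of that lemma.
Therefore
\[
\gamma^m\le C'H,\qquad \tfrac12(m-2-2\sqrt H)\log H\le C'H.
\]
If the constant in $m_*$ is large enough, these inequalities imply $m<m_*$.
So all of $E_0$ is zero at step $m_*$ and afterwards.

(ii) Let $m\ge m_*$ and $q=q^{[m]}$.
By (i), $aq^*\le q\le q^*/a$.
Suppose that $u=\max_{E_+}|\theta_e-\theta_e^*|$ is positive and attained at $e$, and let $\sigma$ be the sign of $\theta_e-\theta^*_e$.
Integrating Lemma~\ref{lem:curv} along the segment from $\theta^*$ to $\theta$ gives
\[
\sigma\bigl(G_e(q)-G_e(q^*)\bigr)\le-cq_e^*u.
\]
If $\sigma=1$, then $G_e(q)\ge0$ by \eqref{eq:kkt}.
If $\sigma=-1$, then $q_e<q_e^*\le g_0$, and \eqref{eq:kkt} gives $G_e(q)\le h_eq_e^*$.
In both cases
\[
cu\le|G_e(q^*)|/q_e^*+h_e\le C\sqrt{L/(kf)}+\lambda^{[m]}(af)^{-\gamma}.
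\]
Finally, $|q_{e'}/q_{e'}^*-1|\le u/a$ for every $e'\in E_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Give the $N-3$ internal edges independent uniform lengths in $\{0,f\}$.
Generate substitutions from Poisson events of rate $B$, applying the matrix $I+Q/B$ at each event.
Given the numbers of events, the law of the data does not depend on $q^*$.
An observer of these numbers does best by declaring an edge to be zero exactly when it has no event at any site.
This rule errs independently on each internal edge with probability $\frac12\exp(-Bfk)$.
So no procedure has average success probability above $(1-\frac12\exp(-Bfk))^{N-3}$.

(ii) \emph{Step 1: the tree.}
Let $\tau$ be a caterpillar: a path, called the spine, with one pendant edge attached at each internal node.
Put $n=\lfloor\log N/(2\log(8B/f))\rfloor$.
Divide the internal nodes into blocks of $2n$ consecutive nodes, ignoring a remainder.
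Spine edges inside a block have length zero, and all other edges have length $f$.

Let $\Gamma_m=1+\gamma+\dots+\gamma^m$.
It suffices to prove failure whenever $\Gamma_m\log k\le n/4$.
We may therefore assume $k\le\exp(n/4)$, so that $2^{n/2}\ge k/f$ for large $N$.
Assumption~\ref{as:short} holds with $\mu=af$ and $\delta=1/N$.
We work on the event of Lemma~\ref{lem:loc}.
By \eqref{eq:tuning} and induction, at every step the estimates lie in $[af,f/a]$ on $E_+$ and are less than $f$ on $E_0$.

\emph{Step 2: a misleading block.}
In a block $v_1,\dots,v_{2n}$, let $e_i=v_iv_{i+1}$, and let $e_0$ and $e_{2n}$ be the spine edges leaving the block.
We abbreviate the subscript $e_i$ to $i$.
For $0<i<2n$, write $D\sim i$ if $D$ is an interval of the block containing an end of $e_i$.
There are at most $j+1$ such intervals of size $j$.
At site $s$ let $V_D^s=\prod(C_2\xi_e(f))$, where the product is over the pendant edges attached to $D$ and $C_2=C_2(Q)$ is large.

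Call the block \emph{misleading} if two conditions hold.
First, at site $1$, its first $n$ leaves carry the true state $\alpha$ of the block, and its last $n$ leaves carry a common state $\alpha'\ne\alpha$.
Second,
\begin{equation}\label{eq:quiet}
\sum_{s=2}^k\sum_{D\sim i}\bigl(4^{|D|}V_D^s\bigr)^{3/5}\le k\qquad\text{for all }0<i<2n.
\end{equation}

Condition on the states of the spine at all sites.
The pendant edges are then independent.
The first condition has probability at least $(f/(2B))^n$.
The left side of \eqref{eq:quiet} has mean at most $k\sum_{j\ge1}(j+1)(Cf^{2/5})^j\le k/2$.
So each of these inequalities holds with probability at least $1/2$, and each is a decreasing event in the pendant change indicators.
Harris's inequality \cite{Harris} states that decreasing events of independent Bernoulli variables are positively correlated.
Hence \eqref{eq:quiet} has probability at least $4^{-n}$.

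The blocks are thus misleading independently, each with probability at least $(f/(8B))^n\ge N^{-1/2}$.
There are at least $N/(3n)$ blocks, so one of them is misleading with probability tending to one.
Fix such a block, and call $i$ \emph{central} if $|i-n|\le n/2$.
In Steps 3 and 4, $q$ is the estimate at any step.

\emph{Step 3: the sites $s\ge2$.}
Put $d_j=q_j$ for $0<j<2n$, and $d_0=d_{2n}=1/f$.
For $D\sim i$, let $\Pi_{D,i}$ be the product of $d_j$ over the one or two spine edges $e_j\in\partial D\setminus\{e_i\}$.
These indices satisfy $|j-i|\le|D|$.

A history that changes on $e_i$ differs from the true state on some maximal interval $D\sim i$ of the block.
Reset it to the true state on $D$.
In Lemma~\ref{lem:reset}, the edge $e_i$ contributes at most $Cq_i$, and each other boundary spine edge at most $Cd_j$.
Each pendant edge contributes at most $C\xi_e(f)$, and each remaining edge at most $2$.
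So at site $s$,
\begin{equation}\label{eq:ordinary}
p_i^s\le q_i\sum_{D\sim i}V_D^s\Pi_{D,i}.
\end{equation}

Let $b_j=1/k+2^{-\min(j,2n-j)}/f$ and $u=\max_{0\le j\le2n}d_j/b_j$.
Since $b_j\le2^{|i-j|}b_i$, we have
\begin{equation}\label{eq:Pi}
\Pi_{D,i}\le4^{|D|}ub_i\qquad\text{whenever }ub_i\le1.
\end{equation}
We claim that $u\le4B^2$.
If $u>1$, the maximum is attained at some $0<i<2n$, and $ub_i=q_i<f$.
Using $p\le p^{3/5}$ for probabilities, \eqref{eq:quiet}--\eqref{eq:Pi} give $\bar p_i\le1/k+q_i^{6/5}$.
By \eqref{eq:kkt} and \eqref{eq:score}, $q_i\le2B^2\bar p_i$.
For small $f$ it follows that $q_i\le4B^2/k\le4B^2b_i$, which proves the claim.

For central $i$ we have $b_i\le2/k$.
Since $\sum z_j\le(\sum z_j^{3/5})^{5/3}$ for nonnegative numbers, \eqref{eq:quiet}--\eqref{eq:Pi} now give
\begin{equation}\label{eq:others}
\frac1k\sum_{s\ge2}p_i^s\le Ck^{-1/3}q_i\qquad(i\text{ central}).
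\end{equation}

\emph{Step 4: site $1$.}
Let $q^\dagger$ be $q$ with $q_n$ replaced by $1$.
Let $x^\circ$ equal $\alpha$ on the first half of the block and $\alpha'$ on the second half.
Reset a history to $x^\circ$ on a maximal interval where the two differ.
Each pendant edge now contributes at most $Cf$, and $e_n$ at most $C$.
With $\zeta_i=\sum_{D\sim i}(Cf)^{|D|}\Pi_{D,i}$, Lemma~\ref{lem:reset} gives
\[
\nu_{q^\dagger}(x\ne x^\circ\text{ at an end of }e_n)\le\zeta_n,\qquad
\nu_{q^\dagger}(x\text{ changes on }e_i)\le q_i\zeta_i\quad(i\ne n).
\]
For central $i$ we have $\Pi_{D,i}\le1$ if $|D|<n/2$, and $\Pi_{D,i}\le f^{-2}$ always.
So $\zeta_i\le Cf\le1/2$ for large $N$.

Let
\[
\rho=\frac{P_q(\psi^1)}{P_{q^\dagger}(\psi^1)}=\nu_{q^\dagger}\Bigl(\frac{K_n(x;q)}{K_n(x;q^\dagger)}\Bigr).
\]
We have $c\le K_n(x;q^\dagger)\le1$, $P'_{\alpha\alpha'}(q_n)\ge B^{-2}$ and $P'\ge-BP$.
Therefore, for central $i\ne n$,
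\begin{equation}\label{eq:special}
\rho\le C(q_n+\zeta_n),\qquad p_i^1\le Cfq_i/\rho,\qquad \partial_n\log P_q(\psi^1)\ge c/\rho-B.
\end{equation}
The derivative at every other site is at least $-B$, and $q_n<g_0$.
So \eqref{eq:kkt} gives
\begin{equation}\label{eq:rho}
1/\rho\le Ck(1+h_n).
\end{equation}

\emph{Step 5: the edge $e_n$ survives.}
At step $0$ we have $h_n\le1$.
If a central $i\ne n$ had $q_i^{[0]}>0$, then \eqref{eq:others}--\eqref{eq:rho} would give
\[
1\le2B^2\bar p_i/q_i\le C(f+k^{-1/3}),
\]
which is false for small $f$ and large $N$.
So all these edges are zero at step $0$, and hence at every step.
Only intervals with $|D|>n/2$ then contribute to $\zeta_n$, so $\zeta_n\le2^{-n}$.

Put $y_m=q_n^{[m]}$ and $y_{-1}=1$.
At step $m$ we have $1+h_n\le2y_{m-1}^{-\gamma}$.
For large $N$, \eqref{eq:special} and \eqref{eq:rho} give
\[
y_m+2^{-n}\ge y_{m-1}^\gamma/(Ck)\ge2k^{-2}y_{m-1}^\gamma.
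\]
By induction, $y_m\ge k^{-2\Gamma_m}$ as long as $k^{-2\Gamma_m}\ge2^{-n}$.
This condition holds when $\Gamma_m\log k\le n/4$.
Since $q_n^*=0$, the proof is complete.
\end{proof}

\subsection{Technical proofs}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Choose an eigenvector $\varphi$ of $Q$ with eigenvalue $-\sigma<0$ and $\sum_\alpha\eta(\alpha)\varphi(\alpha)^2=1$.
If leaves $i$ and $j$ are at distance $d_{ij}(q)$, then
\[
\EE_q[\varphi(\psi_i)\varphi(\psi_j)]=\exp(-\sigma d_{ij}(q)).
\]
Given an edge $e$, choose in each subtree hanging from its ends a leaf that is fewest edges away.
With suitable labels, $q_e$ equals $\frac12(d_{13}+d_{24}-d_{12}-d_{34})$ if $e$ is internal, and $\frac12(d_{12}+d_{13}-d_{23})$ if $e$ is pendant.
Each of these paths has at most $2\log_2N+3$ edges.
By the mean value theorem, each distance involved satisfies
\[
|d_{ij}(q)-d_{ij}(q')|\le\sigma^{-1}\exp\bigl(\sigma g_0(2\log_2N+3)\bigr)\|\varphi\|_\infty^2\|P_q-P_{q'}\|_1.\qedhere
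\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
For a large $C_1=C_1(Q)$ define
\[
W_e(t)=\sum_DC_1^{|D|}\prod_{e'\in\partial D\setminus\{e\}}\xi_{e'}(t)\prod_{e'\in E^\circ(D)\setminus\{e\}}\xi_{e'}(1),
\]
where $D$ runs over the connected sets of internal nodes with $e\in E(D)$.
Subadditivity of the square root and Lemma~\ref{lem:moment} give
\[
\EE[W_e(t)^{1/2}\mid M_e]\le\sum_{n\ge1}C^n(2B\sqrt t)^{n+1}\le Ct.
\]

If $x\ne X$ at an end of $e$, then one of these sets $D$ is a component of $\{v:x_v\ne X_v\}$.
Apply Lemma~\ref{lem:reset}, resetting to $X$ on $D$.
The new history agrees with $X$ at both ends of every $e'\in E(D)$.
If $M_{e'}=1$, the ratio for $e'$ is at most $B/(aq_{e'}^*)$.
If $M_{e'}=0$, it is at most $2$, and it is at most $2Bq_{e'}\le2Bt$ when $x$ changes on $e'$.
Every $e'\in\partial D$ with $M_{e'}=0$ is of this last kind.

Summing over $D$ bounds each probability by $W_e(t)$ times the factor for $e$ itself.
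Up to a constant absorbed in $C_1$, this factor is $1$, $q_e$ and $1/q_e^*$ for the three stated inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Work on the event of Lemma~\ref{lem:long}.
Let $q$ minimize $Z=Z_h$.
Put $I=\{e:q_e<aq_e^*\}\subset E_+$ and $\ell=a\sum_{e\in I}q_e^*$.
We modify $q$ in four stages.
Each stays in $\cT$, and none increases a coordinate in $E_0$.

First, let $q^1=\max(q,aq^*)$.
By \eqref{eq:onesided}, $Z(q^1)\le Z(q)+(B+1)\ell$.

Second, if $q^1\notin\cB(t_1)$, let $q^2$ be the point supplied by Lemma~\ref{lem:long}.
Otherwise let $q^2=q^1$.

Third, follow the path $\min(q^2,t)$ as $t$ decreases from $t_1$ to $t_0$, and call its end $q^3$.
The path lies in $\cB(t_1)$, and every moving coordinate is at least $g/a$.
By \eqref{eq:score}, \eqref{eq:pbar} and Lemma~\ref{lem:conc}(a,b), such a coordinate has
\[
\partial_e\Lambda\le2B(2Ba+\varepsilon)-1/B<0.
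\]
Hence $Z(q^3)\le Z(q^1)$, with strict inequality unless $q^3=q^1$.
Also $q^3\in\cB(t_0)$, and $q_e^3=aq_e^*$ on $I$.

Fourth, raise the coordinates in $I$ linearly to $2aq_e^*$, and call the result $q^4$.
Along this segment, \eqref{eq:pbar} and Lemma~\ref{lem:conc}(a,d) give $\bar p_e\ge q_e^*/(4B)$ for $e\in I$.
So $\partial_e\Lambda\ge1/(8B^2a)-B=7B$ by \eqref{eq:score}.
Therefore
\[
Z(q^4)\le Z(q^3)-(7B-1)\ell\le Z(q)-(6B-2)\ell.
\]
Since $q$ is a minimizer, $I$ is empty.
It follows that $q=q^1=q^3\in\cB(t_0)$.

For $q_e>0$, \eqref{eq:kkt}, \eqref{eq:score} and \eqref{eq:pbar} now give
\begin{equation}\label{eq:station}
(h_e+1/B)q_e\le2B\bar p_e\le4B^2q_e^*+2BF_e(t_0,q_e).
\end{equation}
If $q_e\ge\mu$, then $F_e(t_0,q_e)\le\varepsilon q_e$, so $q_e\le8B^3q_e^*$.
Thus $q_e\le q_e^*/a$ on $E_+$, and $q_e<\mu$ on $E_0$.
For $e\in E_0$, substituting Lemma~\ref{lem:conc}(b) and (c) into \eqref{eq:station} proves (i) and (ii).

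For (iii), it suffices by \eqref{eq:station} to bound $p_e/q_e$ at every site.
Lemmas~\ref{lem:env} and~\ref{lem:conc}(e) give the bound $(Nk/\delta)^2$.
For a second bound, let $D$ be the set of internal nodes that can be reached from $e$ along $E_0$.
By Assumption~\ref{as:basic}, at most one of the $|D|+2$ edges of $\partial D$ lies in $E_0$, so $|D|\le\Delta$.
Reset to $X$ on $D$.
The edge $e$ contributes at most $2Bq_e$, and each of the other $2|D|$ edges at most $B/(af)$.
Hence $p_e/q_e\le(C/f)^{2\Delta}\le f^{-4\Delta}$.
The two bounds together give $h_e\le2B\exp(4H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
For $e\in E_+$, let $s_e(x)$ and $\dot s_e(x)$ be the first and second derivatives of $\log K_e(x;q)$ in $\theta_e$.
Then $|s_e|\le B$, and $|s_e(x)|\le Bq_e$ if $x$ does not change on $e$.
Differentiating the sum over histories gives
\begin{equation}\label{eq:hess}
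G_e=\overline{\nu_q(s_e)},\qquad
\frac{\partial G_e}{\partial\theta_{e'}}=\mathbf 1_{\{e=e'\}}\overline{\nu_q(\dot s_e)}+\overline{\Cov_{\nu_q}(s_e,s_{e'})}.
\end{equation}
At $q^*$, the summand $\nu_{q^*}(s_e)=\EE[s_e(X)\mid\psi]$ is centred, is bounded by $B$, and has variance at most $Cq_e^*$.
Since $kq_e^*\ge L$, Bernstein's inequality gives the bound on $G_e(q^*)$ for all $e$, with probability at least $1-\delta/8$.

\emph{The first term of the Hessian.}
Work on the event of Lemma~\ref{lem:conc}, and let $aq^*\le q\le q^*/a$.
By Taylor expansion, $|\dot s_e(x)|\le Cq_e$ if $x$ changes on $e$, and $\dot s_e(x)\le-q_e/(2B)$ otherwise.
By \eqref{eq:pbar}, $\bar p_e\le Cg$.
So
\begin{equation}\label{eq:diag}
\overline{\nu_q(\dot s_e)}\le-q_e/(4B)\le-aq_e^*/(4B).
\end{equation}

\emph{The covariances.}
Let $x,x'$ be independent samples from $\nu_q$, and write $\langle\cdot\rangle$ for expectation over them.
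Let $S$ be the component of $\{v:x_v\ne X_v\text{ or }x_v'\ne X_v\}$ that contains an end of $e$, with $S=\emptyset$ if there is none.
Both samples equal $X$ at the outer neighbours of $S$.
So exchanging $x$ and $x'$ on $S$ is a measure-preserving involution that fixes $S$.
It reverses the sign of $s_e(x)-s_e(x')$, and it preserves $s_{e'}(x)-s_{e'}(x')$ when $e'\notin E(S)$.
The covariance is half the mean of the product of these two differences.
Hence only the event $e'\in E(S)$ contributes, and
\begin{equation}\label{eq:cov}
\begin{split}
\sum_{e'\in E_+}|\Cov_{\nu_q}(s_e,s_{e'})|&\le3B\bigl\langle|s_e(x)-s_e(x')|\,|S|\bigr\rangle\\
&\le C\nu_q|s_e-s_e(X)|+C\bigl\langle|S|\mathbf 1_{\{|S|\ge24\}}\bigr\rangle.
\end{split}
\end{equation}

By Lemma~\ref{lem:env}, the first term is at most $C\min(1,q_eW_e(t_0))$ if $M_e=0$, and at most $C\min(1,W_e(t_0)/q_e^*)$ if $M_e=1$.
By Lemma~\ref{lem:conc}(b,d), its average over sites is at most $C\varepsilon q_e^*$.

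For the second term, let $D$ be connected with $e\in E(D)$, and reset both samples to $X$ on $D$.
If $S=D$, then at least one sample changes on each edge of $\partial D$ where $X$ does not.
Lemma~\ref{lem:reset} gives
\[
\langle\mathbf 1_{\{S=D\}}\rangle\le T_D:=C^{|D|}\prod_{e'\in\partial D}\xi_{e'}(\sqrt g)^2\prod_{e'\in E^\circ(D)}\xi_{e'}(1)^2.
\]
By Lemma~\ref{lem:moment}, $\EE T_D^{1/4}\le(Cg^{1/4})^{|D|}$.
Let $J_e$ be the largest size of such a set $D$ with $|D|\ge24$ and $T_D>g^{|D|/2}$, and let $J_e=0$ if there is none.
This variable does not depend on $q$, and
\[
\bigl\langle|S|\mathbf 1_{\{|S|\ge24\}}\bigr\rangle\le J_e+\sum_{n\ge24}nC^ng^{n/2}\le J_e+g^3.
\]
Markov's inequality and a union bound over $D$ give $\PP(J_e=j)\le(Cg^{1/8})^j$ for $j\ge24$.
Thus $\EE\exp(J_e)\le1+Cg^3$.
By \eqref{eq:chernoff}, with probability at least $1-\delta/8$ every $e\in E_+$ satisfies $\bar J_e+g^3\le C(g^3+L/k)\le\varepsilon f$.

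The average of \eqref{eq:cov} over sites is therefore at most $C\varepsilon q_e^*$.
For small $\varepsilon$, combining this with \eqref{eq:hess} and \eqref{eq:diag} proves the lemma with $c=a/(8B)$.
The exceptional probabilities add up to at most $\delta/2$.
\end{proof}

\end{document}
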